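\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{mtheorem}{Main Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\K}{\mathbf{K}}
\newcommand{\wv}{\mathbb{W}}
\newcommand{\SM}[1]{\mathrm{SM}[#1]}
\newcommand{\At}[1]{\mathit{At}(#1)}
\newcommand{\Fld}{\mathbb{F}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\Ter}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\body}{\mathit{body}}
\newcommand{\sel}{\mathit{sel}}

\title{An Exponential Lower Bound for Horn Propagation\\ of Epistemic Consequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fandinno and Lillo showed that a linear number of propagation rules can spare a generate-and-test solver for epistemic logic programs exponentially many tests.
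This paper proves an unconditional limit on how far that technique can be taken.
We allow any set of Horn rules that read the current candidate, derive statements ``$\varphi$ is known'' for arbitrary formulas~$\varphi$ over the atoms and rule bodies of the program, and hold in every worldview.
For every $\varepsilon>0$ we construct programs of size polynomial in~$n$ that have $2^n$ candidates and at most $2^{\varepsilon n}$ worldviews, and on which such rules of total size~$s$ remove at most an $s\,2^{-\Omega(n)}$ fraction of the candidates.
The resulting size bound is optimal up to the constant in the exponent.
It holds although each spurious candidate omits an epistemic consequence that can be found in polynomial time, and although one constraint of a different kind removes them all.
\end{abstract}

\section{Introduction}

In Answer Set Programming (ASP), the solutions of a problem are represented by the stable models of a logic program~\citep{gl91}.
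Epistemic logic programs (ELPs) also let a rule ask whether an atom holds in all stable models~\citep{gelfond94}.
For instance,
\[
\mathit{inspect} \leftarrow \neg\K\,\mathit{safe}
\]
calls for an inspection unless safety is known.
The solutions of an ELP are sets of stable models, called \emph{worldviews}, and deciding their existence is $\Sigma^P_3$-complete~\citep{truszczynski11}.
Generate-and-test solvers~\citep{son17,eclingo} use one ASP program to propose truth values for the subjective atoms, called \emph{candidates}, and a second one to check them.
\citet{fl25} gave a general definition of generator programs and designed a generator that \emph{propagates epistemic consequences}.
It derives, by Horn rules, what must be known under the current candidate, and it drops the candidate if the two disagree.
These rules have linear size and can remove exponentially many candidates.

Those rules record knowledge only about single literals and single rule bodies.
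One can go on to record knowledge about clauses or about conditional statements, as \citet{pg09} do in conformant planning, or learn further rules from failed tests.
Does some such extension, of moderate size, catch all or even most of the candidates that disagree with their own consequences?

To our knowledge, existing results do not answer this question.
The complexity of ELPs implies that generators without spurious candidates cannot be built in polynomial time unless the polynomial hierarchy collapses.
That statement is conditional, and it does not address programs whose consequences are easy to compute.
\citet{bessiere09} obtained unconditional limits on unit propagation from lower bounds for monotone circuits, and we borrow this idea.
Their bounds concern partial assignments.
The propagation rules of a generator see a \emph{complete} candidate and can read each of its bits positively or negatively.
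Unrestricted Horn rules with such an input simulate general circuits, so a lower bound has to come from the epistemic meaning of the derived atoms.

In this paper, (i) we define \emph{propagators}, which are sets of Horn rules that derive statements~$\K\varphi$ and are only required to hold in the worldviews of the given program.
The formula~$\varphi$ may mention any atoms and rule bodies, its length is not counted, and the rules need not be efficiently computable or verifiable.
(ii)~We construct programs of polynomial size with $n+1$ subjective atoms and $2^n$ candidates, almost all of which disagree with their own consequences, such that propagators of size $2^{o(n)}$ remove only a $2^{-\Omega(n)}$ fraction of the candidates.
Size $O(n2^n)$ always suffices to remove every spurious candidate.
(iii)~We deduce an exponential lower bound for solvers that enumerate worldviews by testing candidates and learning such rules.
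We also show that, for each polynomial bound on the size of propagators, a larger polynomial saves exponentially many tests on some programs.
None of these results uses a complexity assumption.

\section{Background}

We follow the notation of \citet{fl25} and consider programs in their normal form.
A \emph{subjective atom} has the form~$\K a$ for an atom~$a$.
An \emph{objective literal} is an atom, and a \emph{subjective literal} is a subjective atom, in both cases preceded by at most two negations.
A \emph{program}~$\Pi$ is a finite set of rules $a_1\vee\dots\vee a_u \leftarrow L_1,\dots,L_v$, where the~$L_i$ are literals.
A rule with an empty head, written~$\bot$, is a \emph{constraint}.
The set of atoms of~$\Pi$ is~$\At{\Pi}$, and the \emph{size}~$s(\Pi)$ counts the occurrences of atoms and of~$\bot$.
A program without subjective literals is \emph{objective}, and $\SM{\Pi}$ is then the set of its stable models.

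Let $K(\Pi)$ contain a fresh atom~$ka$ for each subjective atom~$\K a$ of~$\Pi$, and let $k(\Pi)$ be the result of replacing each~$\K a$ by~$ka$.
A \emph{guess} is a set $X\subseteq K(\Pi)$.
It satisfies~$\K a$ if $ka\in X$, and $\Pi^X$ is the objective program obtained by replacing the subjective literals by their truth values under~$X$.
A set~$\wv$ of interpretations satisfies~$\K a$ if all its members contain~$a$.
We write
\[
k(\wv)=\{ka\in K(\Pi)\mid \wv\models\K a\},\qquad k(M)=M\cap K(\Pi)
\]
for a set of interpretations~$\wv$ and a set of atoms~$M$.

\begin{definition}[Worldview; \citealp{gelfond94}]
A \emph{worldview} of~$\Pi$ is a non-empty set~$\wv$ of interpretations with $\wv=\SM{\Pi^{k(\wv)}}$.
\end{definition}

\begin{definition}[Generator program; \citealp{fl25}]\label{def:generator}
An objective program~$G$ is a \emph{generator program} for~$\Pi$ if
\begin{itemize}
\item each worldview~$\wv$ of~$\Pi$ has some $M\in\SM{G}$ with $k(M)=k(\wv)$ and $M\cap\At{\Pi}\in\wv$, and
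\item each $M\in\SM{G}$ satisfies $M\cap\At{\Pi}\in\SM{\Pi^{k(M)}}$.
\end{itemize}
\end{definition}

The \emph{candidates} of~$G$ are the guesses~$k(M)$ with $M\in\SM{G}$.
When asked for all worldviews, a generate-and-test solver tests every candidate.
A guess is \emph{spurious} if it is not~$k(\wv)$ for any worldview~$\wv$, and $G$ is \emph{exact} if it has no spurious candidate.
We call a guess~$X$ \emph{deficient} if there is some $ka\in K(\Pi)\setminus X$ such that $a$ belongs to all stable models of~$\Pi^X$.
Deficient guesses are spurious, and they are the ones that the propagation of consequences is meant to remove.

The basic generator~$G_0(\Pi)$ adds to~$k(\Pi)$ the choice rule~$\{ka\}$ and the constraint $\bot\leftarrow ka,\neg a$ for each $ka\in K(\Pi)$.
By Propositions~1 and~3 of \citet{fl25}, it is a generator program and
\begin{equation}\label{eq:g0}
\SM{G_0(\Pi)}=\{\,I\cup X \mid X\subseteq K(\Pi),\ I\in\SM{\Pi^X},\ a\in I\text{ for all }ka\in X\,\}.
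\end{equation}

\section{Propagators}

A \emph{property} of~$\Pi$ is a propositional formula over~$\At{\Pi}$ and one extra symbol~$\body_r$ for each rule $r\in\Pi$.
Given a worldview~$\wv$ and $I\in\wv$, the symbol~$\body_r$ is true at~$I$ if $I$ satisfies the objective literals in the body of~$r$ and $\wv$ satisfies the subjective ones.
We write $\wv\models\K\varphi$ if the property~$\varphi$ is true at every $I\in\wv$.
Each property~$\varphi$ has a fresh atom~$p_\varphi$, which records that $\K\varphi$ has been derived.

\begin{definition}[Propagator]\label{def:propagator}
A \emph{propagation rule} for~$\Pi$ has the form
\begin{equation}\label{eq:rule}
p_{\varphi_0}\leftarrow p_{\varphi_1},\dots,p_{\varphi_u},\,L_1,\dots,L_v
\end{equation}
where $u,v\ge0$, the~$\varphi_i$ are properties, and the~$L_i$ are subjective literals over the subjective atoms of~$\Pi$.
The rule is \emph{valid} if every worldview of~$\Pi$ that satisfies $\K\varphi_1,\dots,\K\varphi_u,L_1,\dots,L_v$ also satisfies~$\K\varphi_0$.
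A \emph{propagator} for~$\Pi$ is a finite set~$\Delta$ of valid propagation rules.
\end{definition}

Rule~\eqref{eq:rule} has size $1+u+v$, however long its properties are, and propagators may be recursive.
We say that $\Delta$ \emph{derives}~$p_\varphi$ from a guess~$X$ if $p_\varphi$ is in the least model of~$\Delta^X$, and that $\Delta$ \emph{refutes}~$X$ if it derives~$p_\bot$.
The generator associated with~$\Delta$ is
\[
G_\Delta(\Pi)\ =\ G_0(\Pi)\cup k(\Delta)\cup\{\bot\leftarrow p_\bot\}.
\]

\begin{proposition}\label{prop:generator}
For every propagator~$\Delta$ for~$\Pi$, the program~$G_\Delta(\Pi)$ is a generator program for~$\Pi$.
Its candidates are the candidates of~$G_0(\Pi)$ that $\Delta$ does not refute.
\end{proposition}

\paragraph{The generator of Fandinno and Lillo.}
Let $\overline{L}$ be the complement of a literal~$L$, and let $l,l_1,l_2,\dots$ range over objective literals.
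Up to the names of the fresh atoms and the detour through~$p_\bot$, the generator~$G_1(\Pi)$ of \citet{fl25} is~$G_\Delta(\Pi)$ for the following rules:
\begin{align*}
p_a&\leftarrow p_{l_1},\dots,p_{l_u},L_1,\dots,L_v &&\text{for each rule } a\leftarrow l_1,\dots,l_u,L_1,\dots,L_v,\\
p_{\neg\body_r}&\leftarrow p_{\overline{l}} &&\text{for each objective literal $l$ in the body of $r$,}\\
p_{\neg\body_r}&\leftarrow \overline{L} &&\text{for each subjective literal $L$ in the body of $r$,}\\
p_{\neg a}&\leftarrow p_{\neg\body_{r_1}},\dots,p_{\neg\body_{r_t}} &&\text{where $r_1,\dots,r_t$ are the rules with $a$ in the head,}\\
p_\bot&\leftarrow p_a,\neg\K a &&\text{for each } ka\in K(\Pi).
\end{align*}
These rules are valid.
Each member of a worldview satisfies the reduct, and each of its atoms occurs in the head of a rule whose body it satisfies.
Other propagators can be much stronger.

\begin{example}
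Consider a disjunctive variant of Example~1 of \citet{fl25}, with $1\le i\le n$:
\begin{align*}
a_i&\leftarrow\neg\K\,\mathit{na}_i & \mathit{na}_i&\leftarrow\neg a_i & f\vee f'&\leftarrow a_i\\
g&\leftarrow f & g&\leftarrow f' & \bot&\leftarrow\K g
\end{align*}
It has one worldview, in which all~$a_i$ are false.
The rules above never derive~$p_f$ or~$p_{f'}$, and $G_1$ has $2^n$ candidates.
Adding the valid rules $p_{f\vee f'}\leftarrow p_{a_i}$ and $p_g\leftarrow p_{f\vee f'}$ leaves only one.
\end{example}

Definition~\ref{def:propagator} admits every resolution step $p_{\varphi\vee\psi}\leftarrow p_{\varphi\vee a},p_{\psi\vee\neg a}$, every addition of known parity equations, and every inference that an unfounded set is false.
It also admits every sound nogood $p_\bot\leftarrow L_1,\dots,L_v$.
Taking one nogood for each spurious guess gives the following upper bound.

\begin{proposition}\label{prop:table}
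Every program~$\Pi$ with $n$ subjective atoms has a propagator~$\Delta$ of size at most $(n+1)2^n$ such that $G_\Delta(\Pi)$ is exact.
\end{proposition}

\section{Interpolation Programs}

In the programs of this section, a candidate describes a list of points over a finite field.
It corresponds to a worldview exactly when a polynomial of low degree passes through those points.

\paragraph{Points and terms.}
Fix integers $m\ge2$ and $w\ge1$, and put
\[
d=80mw,\qquad b=md .
\]
Fix also a power of two $\mu\ge(6d^2)^4$, and note that $b\le d^2\le\mu^{1/4}$.
Let $\Fld$ be the field with $Q=\mu^{2m}$ elements, and let $\Pol$ be the set of polynomials over~$\Fld$ of degree less than~$d$.
Choose disjoint sets $A_1,\dots,A_b\subseteq\Fld$ with $\mu^2$ elements each.
The $i$th \emph{block} is $\Sigma_i=A_i\times\Fld$.
It consists of $q=\mu^{2m+2}$ \emph{points}, and we put $h=\log_2q$.
A polynomial~$P$ \emph{passes through} the point~$(\alpha,\beta)$ if $P(\alpha)=\beta$, and $\alpha$ is the \emph{abscissa} of that point.

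A \emph{term} is a set of points with at most one point from each block.
It is \emph{full} if it has $b$ points.
By~$\Pol(\pi)$ we denote the set of members of~$\Pol$ that pass through all points of the term~$\pi$.
The values of a uniformly random $P\in\Pol$ at up to $d$ distinct abscissas are independent and uniform.
Hence $|\Pol(\pi)|=Q^{-|\pi|}|\Pol|$ if $|\pi|\le d$, and $|\Pol(\pi)|\le1$ if $\pi$ is full.
We call a full term~$\pi$ \emph{interpolable} if $\Pol(\pi)\neq\emptyset$.
Such a term is given by its abscissas and its polynomial.
Thus, among the $q^b=\mu^{(2m+2)b}$ full terms, the number of interpolable ones is
\begin{equation}\label{eq:count}
\mu^{2b}Q^d=\mu^{4b}.
\end{equation}

\paragraph{The program.}
Fix $n\ge bh$.
The subjective atoms are $\K a_1,\dots,\K a_n$ and~$\K g$.
Number the points of each block by $h$-bit strings.
For $\sigma\in\Sigma_i$, let $\sel(\sigma)$ be the list of $h$ literals $\K a_j$ or~$\neg\K a_j$, with $(i-1)h<j\le ih$, that spells out the number of~$\sigma$.
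The indices above~$bh$ are padding.
The \emph{interpolation program} with parameters $(m,w,\mu,n)$ consists of the objective rules
\begin{equation}\label{eq:objective}
\begin{aligned}
\mathit{poly}\vee\mathit{omit}_0\vee\dots\vee\mathit{omit}_n&\leftarrow\\
g&\leftarrow\neg\mathit{poly}\\
a_j&\leftarrow\neg\mathit{omit}_j\\
\textstyle\bigvee_{\gamma\in\Fld}\mathit{coef}_{t,\gamma}&\leftarrow\mathit{poly}\\
\mathit{val}_{\alpha,d,0}&\leftarrow\mathit{poly}\\
\mathit{val}_{\alpha,t,\alpha\beta+\gamma}&\leftarrow\mathit{val}_{\alpha,t+1,\beta},\ \mathit{coef}_{t,\gamma}
\end{aligned}
\end{equation}
and the constraints
\begin{equation}\label{eq:constraints}
\bot\leftarrow\K a_j,\neg a_j
\qquad\quad
\bot\leftarrow\mathit{poly},\ \neg\mathit{val}_{\alpha,0,\beta},\ \sel(\alpha,\beta)
\qquad\quad
\bot\leftarrow\K g
\end{equation}
for $1\le j\le n$, $0\le t<d$, $\alpha\in A_1\cup\dots\cup A_b$ and $\beta,\gamma\in\Fld$.
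It has size $O(n+bd\mu^{4m+2})$ and no positive recursion.

The last three lines of~\eqref{eq:objective} choose a polynomial and evaluate it by Horner's scheme.
The stable models of~\eqref{eq:objective} are therefore of two kinds.
\begin{itemize}
\item For $0\le j\le n$ there is the model $Z_j=\{\mathit{omit}_j,g\}\cup\{a_i\mid 1\le i\le n,\ i\neq j\}$.
\item For $P\in\Pol$ there is a model~$I_P$. It contains $\mathit{poly}$ and all~$a_j$, it does not contain~$g$, and it contains $\mathit{val}_{\alpha,0,\beta}$ exactly when $P(\alpha)=\beta$.
\end{itemize}
We identify a set $X\subseteq\{1,\dots,n\}$ with the guess $\{ka_j\mid j\in X\}$.
In each block there is exactly one point~$\sigma$ such that $X$ satisfies~$\sel(\sigma)$.
We say that $X$ \emph{selects} these points, and we write $\tau(X)$ for the full term they form.
Let
\[
\wv_X\ =\ \{Z_j\mid 0\le j\le n,\ j\notin X\}\ \cup\ \{I_P\mid P\in\Pol(\tau(X))\}.
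\]

\begin{proposition}\label{prop:program}
Let $\Pi$ be an interpolation program.
\begin{enumerate}
\item The candidates of~$G_0(\Pi)$ are the $2^n$ sets $X\subseteq\{1,\dots,n\}$.
\item The worldviews of~$\Pi$ are the sets~$\wv_X$ for which $\tau(X)$ is interpolable, and these satisfy $k(\wv_X)=X$. All other candidates are deficient.
\item $G_0(\Pi)\cup\{\bot\leftarrow g\}$ is an exact generator program with one stable model per worldview.
\end{enumerate}
\end{proposition}

\section{A Lower Bound for Epistemic Propagation}

For most candidates~$X$, we construct a family of sets of polynomials that the propagator cannot tell apart from the family of all sets containing a polynomial through~$\tau(X)$.
This is the fusion method of \citet{razborov89} and \citet{karchmer93}; see \citet{co25} for its relation to recursive computations.
Polynomials have served as hard instances for monotone circuits since \citet{andreev85}.
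Exponential monotone lower bounds for problems in linear algebra were proved by \citet{gkrs19} and \citet{cavalar25}.
Selecting one of polynomially many constraints in each block resembles the use of pointers by \citet{ggks20}.

The first ingredient is a spread lemma in the sense of \citet{alwz21}.
A non-empty family~$\Ter$ of terms is \emph{spread} if every term~$\lambda$ is contained in at most $(Q\mu)^{-|\lambda|}|\Ter|$ of its members.

\begin{lemma}\label{lem:spread}
Let $\Ter$ be a spread family of terms that all use the same $\ell$ blocks, where $1\le\ell\le d/4$.
Then at most $\mu^{-d/8}|\Pol|$ polynomials of~$\Pol$ lie outside $\bigcup_{\pi\in\Ter}\Pol(\pi)$.
\end{lemma}

Spread lemmas under bounded independence are due to \citet{sheshadri26} and \citet{cavalar26}, the latter by the method of moments, and we claim no novelty for the principle.
We give a direct moment proof for our setting, in which two points with the same abscissa exclude each other.
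The next lemma follows from it by the kind of counting that \citet{ckr22} use for monotone circuits.

\begin{lemma}\label{lem:fusion}
Let a list of $S$ pairs of subsets of~$\Pol$ be given.
For all full terms~$\tau$, apart from a fraction of at most $S\mu^{-w/2}$, there is a family~$\Fam$ of subsets of~$\Pol$ such that
\begin{itemize}
\item[(F1)] $\emptyset\notin\Fam$, and $\Fam$ is closed under supersets;
\item[(F2)] $\Pol(\{\sigma\})\in\Fam$ for every $\sigma\in\tau$;
\item[(F3)] $Y\cap Y'\in\Fam$ whenever $(Y,Y')$ is in the list and $Y,Y'\in\Fam$.
\end{itemize}
\end{lemma}

Two features of interpolation programs connect Lemma~\ref{lem:fusion} to propagators.
First, each worldview contains exactly one model~$I_P$, so validity in worldviews gives information about individual polynomials.
Second, no model omits more than one atom~$a_j$, so the models~$Z_j$ let a statement~$\K\varphi$ express only a conjunction of bits of the candidate.

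\begin{theorem}\label{thm:bound}
Let $\Delta$ be a propagator for the interpolation program with parameters $(m,w,\mu,n)$.
The terms~$\tau(X)$ of the candidates~$X$ refuted by~$\Delta$ make up a fraction of at most
\[
(n+1)\,b\,s(\Delta)\,\mu^{-w/2}
\]
of all full terms.
In particular, $\Delta$ refutes at most this fraction of the $2^n$ candidates.
\end{theorem}

\begin{proof}
\emph{The meaning of the derived atoms.}
The body of a constraint is false at every member of a worldview, and all other bodies in the program are objective.
For a property~$\varphi$, let $\varphi^*$ be obtained by replacing $\body_r$ by~$\bot$ if $r$ is a constraint, and by the conjunction of the body literals of~$r$ otherwise.
Then $\varphi$ and~$\varphi^*$ agree at every member of every worldview.
Define
\[
Y_\varphi=\{P\in\Pol\mid I_P\models\varphi^*\},\qquad
D_\varphi=\{j\in\{0,\dots,n\}\mid Z_j\not\models\varphi^*\}.
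\]
If $\Pol(\tau(X))=\{P\}$, then $\wv_X$ is a worldview by Proposition~\ref{prop:program}, and
\begin{equation}\label{eq:meaning}
\wv_X\models\K\varphi\quad\text{iff}\quad P\in Y_\varphi\ \text{ and }\ D_\varphi\subseteq X.
\end{equation}

\emph{The list of pairs.}
Take a rule $\rho\in\Delta$ of the form~\eqref{eq:rule} and an index $j\in\{0,\dots,n\}$.
Let $C_{\rho,j}$ be the set of candidates that satisfy $L_1,\dots,L_v$, include $D_{\varphi_1}\cup\dots\cup D_{\varphi_u}$, and do not contain~$j$.
Suppose that $C_{\rho,j}\ne\emptyset$.
Since $\K g$ is false in all candidates, $C_{\rho,j}$ is obtained by fixing the membership of some indices and leaving the others free.
Let $T_i$ be the set of points of~$\Sigma_i$ selected by members of~$C_{\rho,j}$.
Different blocks use disjoint indices, so every choice of one point from each~$T_i$ is selected by some member of~$C_{\rho,j}$.
Put
\[
H_i=\bigcup_{\sigma\in T_i}\Pol(\{\sigma\}),\qquad
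E_{\rho,j}=H_1\cap\dots\cap H_b\cap Y_{\varphi_1}\cap\dots\cap Y_{\varphi_u}.
\]
Computing $E_{\rho,j}$ from left to right intersects $b+u-1$ pairs of sets.
We put these pairs in the list, for all $\rho$ and~$j$ with $C_{\rho,j}\ne\emptyset$.
As $b+u-1\le b(1+u)$, the list has at most $(n+1)\,b\,s(\Delta)$ pairs.

\emph{The use of validity.}
We claim that
\begin{equation}\label{eq:valid}
P\in E_{\rho,j}\quad\text{implies}\quad P\in Y_{\varphi_0}\ \text{ and }\ j\notin D_{\varphi_0}.
\end{equation}
Such a~$P$ passes through a point of every~$T_i$.
Hence some $X'\in C_{\rho,j}$ has $P\in\Pol(\tau(X'))$, and thus $\Pol(\tau(X'))=\{P\}$.
The worldview~$\wv_{X'}$ satisfies $L_1,\dots,L_v$ because $k(\wv_{X'})=X'$, and it satisfies $\K\varphi_1,\dots,\K\varphi_u$ by~\eqref{eq:meaning}.
Since $\rho$ is valid, it satisfies~$\K\varphi_0$.
By~\eqref{eq:meaning} we get $P\in Y_{\varphi_0}$ and $D_{\varphi_0}\subseteq X'$.
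As $j\notin X'$, the claim follows.

\emph{The invariant.}
Let $X$ be a candidate such that $\tau(X)$ is not one of the exceptions in Lemma~\ref{lem:fusion}, and let $\Fam$ be the family for~$\tau(X)$.
We show by induction on derivations that every atom~$p_\varphi$ derived from~$X$ satisfies
\[
Y_\varphi\in\Fam\quad\text{and}\quad D_\varphi\subseteq X.
\]
Suppose that $X$ satisfies the subjective literals of~$\rho$ and that the invariant holds for $\varphi_1,\dots,\varphi_u$.
Take any $j\in\{0,\dots,n\}\setminus X$; the index~$0$ is always such a~$j$.
Then $X\in C_{\rho,j}$, so each~$T_i$ contains a point of~$\tau(X)$.
By (F2) and~(F1), each~$H_i$ is in~$\Fam$.
Repeated use of~(F3) gives $E_{\rho,j}\in\Fam$, and in particular $E_{\rho,j}\neq\emptyset$.
Now \eqref{eq:valid} and~(F1) give $Y_{\varphi_0}\in\Fam$ and $j\notin D_{\varphi_0}$.
Since $j$ was arbitrary, $D_{\varphi_0}\subseteq X$.

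Finally, $Y_\bot=\emptyset\notin\Fam$, so $\Delta$ does not refute~$X$.
This proves the first statement.
The second follows because every full term is selected by exactly $2^{n-bh}$ candidates.
\end{proof}

\begin{mtheorem}
For every $\varepsilon>0$ there is a constant $c>0$ and, for infinitely many~$n$, a program~$\Pi_n$ with $n+1$ subjective atoms, constructible in time polynomial in~$n$, with the following properties.
\begin{enumerate}
\item $G_0(\Pi_n)$ has $2^n$ candidates, and at most $2^{\varepsilon n}$ of them correspond to worldviews. All others are deficient, and the two kinds can be told apart in polynomial time.
\item Every propagator~$\Delta$ for~$\Pi_n$ refutes at most $s(\Delta)\,2^{(1-c)n}$ of these candidates.
\item Adding the single constraint $\bot\leftarrow g$ to~$G_0(\Pi_n)$ gives an exact generator program.
\end{enumerate}
\end{mtheorem}

\begin{proof}
Fix $m\ge2$ with $2/(m+1)\le\varepsilon$.
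For each~$w$, let $\mu$ be the least power of two with $\mu\ge(6d^2)^4$, let
\[
n=bh=160\,m^2(m+1)\,w\log_2\mu,
\]
and let $\Pi_n$ be the interpolation program with these parameters.
Since $d\le b\le n$, we have $\mu=O(n^8)$.
Hence the field and the program can be constructed in time polynomial in~$n$.

By~\eqref{eq:count} and Proposition~\ref{prop:program}, there are $\mu^{4b}=2^{2n/(m+1)}\le2^{\varepsilon n}$ worldviews.
To classify a candidate, interpolate a polynomial through the first $d$ selected points and check the remaining ones.
The other claims in items~1 and~3 are in Proposition~\ref{prop:program}.

For item~2, put $c=1/(640\,m^2(m+1))$, so that $\mu^{w/2}=2^{2cn}$.
For all large~$w$ we have $(n+1)b\le2^{cn}$.
Theorem~\ref{thm:bound} then bounds the refuted fraction by $s(\Delta)\,2^{-cn}$.
\end{proof}

Thus a propagator needs size~$2^{\Omega(n)}$ to remove any fixed positive fraction of the deficient candidates of~$\Pi_n$.
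By Proposition~\ref{prop:table}, this is optimal up to the constant in the exponent.%
\footnote{The constant $c$ is small, and we have not tried to optimize it. The exponent is linear in the number of subjective atoms. In terms of the size~$N$ of the program, the bound is $2^{N^{\Omega(1)}}$.}

Item~3 separates two ways of strengthening a generator.
Propagation tries to derive~$\K g$ when a candidate wrongly omits it.
The constraint $\bot\leftarrow g$ makes the generator exhibit a stable model without~$g$, and so justify the omission.
Such witnesses are the idea behind manifold programs~\citep{fw11} and the translation of \citet{selp}.
On~$\Pi_n$, one witness removes every spurious candidate, while propagators of subexponential size keep almost all of them.

\section{Consequences for Solvers}

\paragraph{Learning from failed tests.}
The Main Theorem does not depend on how the rules are found.
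A \emph{learning run} on~$\Pi$ is a sequence of steps, each of which tests one candidate or adds one valid propagation rule.
It ends when every candidate of~$G_0(\Pi)$ has been tested or is refuted by the rules added.
This models a solver that enumerates all worldviews while learning nogoods and introducing new atoms~$p_\varphi$.
Applying item~2 to the final set of rules gives the following.

\begin{corollary}\label{cor:learning}
Every learning run on~$\Pi_n$ adds rules of total size greater than~$2^{cn/2}$ or tests at least $(1-2^{-cn/2})\,2^n$ candidates.
\end{corollary}

\paragraph{Larger polynomial overheads.}
Proposition~4 of \citet{fl25} shows that propagation rules of linear size can save a number of tests that is exponential in the size of the program.
A saving of this order remains available beyond every polynomial size bound.

\begin{corollary}\label{cor:hierarchy}
For every integer $t\ge1$ there is an integer~$t'$ and, for infinitely many~$n$, a program~$\Pi$ of size~$O(n)$ such that
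\begin{enumerate}
\item $G_\Delta(\Pi)$ has $(1-O(1/n))\,2^n$ spurious candidates for every propagator~$\Delta$ of size at most~$n^t$, and
\item $G_\Delta(\Pi)$ is exact for some propagator~$\Delta$ of size~$O(n^{t'})$.
\end{enumerate}
The hidden constants depend only on~$t$.
\end{corollary}

\paragraph{Searching for one worldview.}
A solver that stops at the first worldview might find one early.
This cannot happen on a program without worldviews, but on such a program the fact~$p_\bot$ is itself valid.
A lower bound therefore has to restrict what validity may rely on.
Below, it may not rely on a set~$\Gamma$ of constraints that contain only subjective literals and that $G_0$ already enforces.
The generator~$G_1$ makes no use of such constraints in propagation, since the atoms it introduces for constraints occur in no rule body.

\begin{corollary}\label{cor:inconsistent}
There is a constant $\eta>0$ and there are programs $\Pi\cup\Gamma$ of arbitrarily large size~$N$ without worldviews, where $\Gamma$ consists of constraints with only subjective literals, such that the following holds.
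For every propagator~$\Delta$ for~$\Pi$, either $s(\Delta)\ge2^{N^\eta}$ or $G_\Delta(\Pi\cup\Gamma)$ has at least $2^{N^\eta}$ candidates.
\end{corollary}

\section{Conclusions}

We extended the propagation rules of \citet{fl25} to arbitrary valid Horn rules about what is known, and showed that the worst-case size needed to remove the deficient candidates is $2^{\Theta(n)}$, even for programs of size polynomial in the number~$n$ of subjective atoms.
On our programs, propagators of subexponential size remove only an exponentially small fraction of the candidates, whether their rules are fixed in advance or learned.
The result is asymptotic and does not conflict with the gains observed on benchmarks.
It does not apply to generators whose auxiliary atoms have other meanings, and the hard programs themselves show that witnesses can succeed where propagation fails.
Two questions remain.
One is whether the constant in the exponent can be brought close to~$1$ for deficient candidates.
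The other is whether the bound survives when derived atoms may also stand for statements~$\neg\K\varphi$.

\section*{Proof of Results}

\begin{proof}[Proof of Proposition~\ref{prop:generator}]
The atoms~$p_\varphi$ do not occur in~$G_0(\Pi)$, and $k(\Delta)$ becomes a definite program once the atoms of~$K(\Pi)$ are fixed.
Apply the Splitting Theorem~\citep{lt94} with the splitting set $\At{\Pi}\cup K(\Pi)$.
The stable models of~$G_\Delta(\Pi)$ are then the sets $M\cup M'$ such that $M\in\SM{G_0(\Pi)}$, the set~$M'$ consists of the atoms derived from~$k(M)$, and $p_\bot\notin M'$.
This gives the statement about candidates.
It also shows that the second condition of Definition~\ref{def:generator} is inherited from~$G_0(\Pi)$.

Let $\wv$ be a worldview.
By validity and induction on derivations, $\wv\models\K\varphi$ for every~$p_\varphi$ derived from~$k(\wv)$.
Since $\wv$ is non-empty, $p_\bot$ is not derived.
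Hence the stable model of~$G_0(\Pi)$ that meets the first condition for~$\wv$ extends to a stable model of~$G_\Delta(\Pi)$ that meets it too.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:table}]
For each spurious guess~$X$, take the rule $p_\bot\leftarrow L_1,\dots,L_n$ whose body is satisfied by~$X$ and by no other guess.
No worldview satisfies this body, so the rule is valid.
There are at most $2^n$ such rules, each of size $n+1$, and they refute all spurious guesses.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:program}]
If a guess contains~$kg$, its reduct has no stable model, by the last constraint in~\eqref{eq:constraints}.
Such a guess is neither a candidate nor the guess of a worldview.
Now let $X\subseteq\{1,\dots,n\}$.
Among the stable models of~\eqref{eq:objective}, the first group of constraints removes exactly the~$Z_j$ with $j\in X$.
The second group removes exactly the~$I_P$ with $P\notin\Pol(\tau(X))$.
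Hence $\SM{\Pi^X}=\wv_X$.
This set contains~$Z_0$, and each of its members contains~$a_j$ for all $j\in X$.
By~\eqref{eq:g0}, the stable models of~$G_0(\Pi)$ are the sets $I\cup X$ with $I\in\wv_X$, which proves item~1.

The only stable model of~\eqref{eq:objective} without~$a_j$ is~$Z_j$, so $\wv_X\models\K a_j$ iff $j\in X$.
The only ones without~$g$ are the~$I_P$, so $\wv_X\models\K g$ iff $\tau(X)$ is not interpolable.
If $\tau(X)$ is interpolable, then $k(\wv_X)=X$ and $\wv_X$ is a worldview.
Otherwise $g$ shows that $X$ is deficient.
This proves item~2.

The constraint $\bot\leftarrow g$ keeps exactly the stable models $I_P\cup X$ with $P\in\Pol(\tau(X))$.
There is one for each worldview~$\wv_X$, and it has $I_P\in\wv_X=\SM{\Pi^X}$.
Both conditions of Definition~\ref{def:generator} follow, and so does item~3.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Let $B$ be the set of the $\ell$ block indices used by~$\Ter$, and write $\pi_i$ for the point of~$\pi$ in block~$i$.
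Let $P$ be uniform in~$\Pol$.
For a point~$\sigma$, put $\xi_\sigma=Q-1$ if $P$ passes through~$\sigma$, and $\xi_\sigma=-1$ otherwise.
Then $\Ex_P\,\xi_\sigma=0$.
For each non-empty $J\subseteq B$, define
\[
U_J=\frac1{|\Ter|}\sum_{\pi\in\Ter}\ \prod_{i\in J}\xi_{\pi_i}.
\]
If $P$ lies in no $\Pol(\pi)$ with $\pi\in\Ter$, then
\[
0=\frac1{|\Ter|}\sum_{\pi\in\Ter}\ \prod_{i\in B}(1+\xi_{\pi_i})=1+\sum_{J\neq\emptyset}U_J .
\]
On the other hand, $\sum_{J\ne\emptyset}d^{-|J|}=(1+1/d)^\ell-1\le e^{1/4}-1<1$.
So every such~$P$ has $|U_J|\ge d^{-|J|}$ for some~$J$.

Fix~$J$.
Let $t$ be the largest even integer with $t|J|\le d$, and put $N=t|J|$.
Then $N\le d$ and $N>d-2|J|\ge d/2$.
Draw $t$ independent uniform members of~$\Ter$, and write their points in the blocks of~$J$ as the rows of an array with $N$ cells.
Then $\Ex_P\,U_J^t$ is the expectation, over this random array, of
\[
V=\Ex_P\prod_{\text{cells}}\xi_\sigma,
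\]
where $\sigma$ is the point in the cell.
Call a cell a \emph{copy} if its point occurs in an earlier row.
Call it a \emph{variant} if its abscissa occurs in an earlier row but its point does not.
Call it \emph{new} otherwise.
Since the sets~$A_i$ are disjoint, equal abscissas occur only within a column.
Let $x$ and~$y$ be the numbers of copies and variants.

\emph{Bounding~$V$.}
The array has at most $d$ abscissas, so $V$ is a product with one factor for each abscissa.
An abscissa that occurs only once contributes the factor~$0$.
Hence $V\ne0$ implies that at most $N/2$ cells are new, that is, $x+y\ge N/2$.
Now suppose that an abscissa occurs in $z$ distinct points, with multiplicities $n_1,\dots,n_z$.
The polynomial~$P$ passes through at most one of these points, and through each with probability~$1/Q$.
The absolute value of the factor is therefore at most
\[
1+\sum_{i=1}^zQ^{n_i-1}\ \le\ 2^z\,Q^{\sum_i(n_i-1)}.
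\]
Multiplying over all abscissas gives $|V|\le2^NQ^x$.

\emph{Summing over patterns.}
The \emph{pattern} of an array records the kind of each cell and, for each copy or variant, the first row that contains its point or its abscissa, respectively.
There are at most $(2t)^N$ patterns.
Fix a pattern and reveal the rows in order.
Given the earlier rows, a row that is to have $x'$ copies and $y'$ variants must contain one of at most $Q^{y'}$ specific terms with $x'+y'$ points.
Since $\Ter$ is spread, this has probability at most
\[
Q^{y'}(Q\mu)^{-x'-y'}=Q^{-x'}\mu^{-x'-y'}.
\]
So the pattern has probability at most $Q^{-x}\mu^{-x-y}$.
Only patterns with $x+y\ge N/2$ contribute, and thus
\[
\Ex_P\,U_J^t\ \le\ (2t)^N\,2^N\mu^{-N/2}\ \le\ \bigl(4d/\sqrt\mu\bigr)^N .
\]
Since $t$ is even and $4d^2\le\sqrt\mu$, Markov's inequality gives
\[
\Pr\bigl[\,|U_J|\ge d^{-|J|}\,\bigr]\ \le\ \bigl(4d^2/\sqrt\mu\bigr)^N\ \le\ \bigl(4d^2/\sqrt\mu\bigr)^{d/2}.
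\]
There are at most $2^{d/4}$ sets~$J$, so the total probability is at most $(6d^2/\sqrt\mu)^{d/2}$.
This is at most~$\mu^{-d/8}$, because $6d^2\le\mu^{1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fusion}]
We may assume $S\le\mu^{w/2}$, as otherwise there is nothing to prove.
Put $\delta=\mu^{-d/8}=\mu^{-10mw}$.
Call $Y\cap Y'$ a \emph{meet} if $(Y,Y')$ is in the list.

\emph{Discarding a few polynomials.}
Start with $R=\Pol$.
As long as there are a meet~$E$ and a term~$\pi$ with $|\pi|\le2w$ such that the set $(R\cap\Pol(\pi))\setminus E$ is non-empty and has at most $\delta|\Pol|$ elements, delete that set from~$R$.
Since $R$ only shrinks, each pair~$(E,\pi)$ is used at most once.
The number of terms with at most $2w$ points is at most $(1+bq)^{2w}\le(\mu q)^{2w}=\mu^{(4m+6)w}$.
Hence the deleted fraction of~$\Pol$ is at most
\begin{equation}\label{eq:deleted}
\mu^{w/2}\,\mu^{(4m+6)w}\,\mu^{-10mw}\ <\ \mu^{-2mw}\ =\ Q^{-w},
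\end{equation}
where the inequality uses $m\ge2$.
From now on, $R$ is the final set.

\emph{The families.}
Say that a term~$\pi$ \emph{forces} a set $Y\subseteq\Pol$ if $R\cap\Pol(\pi)\subseteq Y$.
For a full term~$\tau$, let $\Fam$ consist of the sets forced by some $\pi\subseteq\tau$ with $|\pi|\le w$.
This family is closed under supersets and satisfies~(F2).
If $|\pi|\le w$, then $|\Pol(\pi)|\ge Q^{-w}|\Pol|$, so $\Pol(\pi)$ intersects~$R$ by~\eqref{eq:deleted}.
Hence $\emptyset\notin\Fam$, and (F1) holds.

If $\pi$ forces~$Y$ and $\pi'$ forces~$Y'$, with $\pi,\pi'\subseteq\tau$, then $\pi\cup\pi'$ forces $Y\cap Y'$.
So (F3) can fail only if, for some meet~$E$, the term~$\tau$ contains an inclusion-minimal term forcing~$E$ whose number~$\ell$ of points satisfies $w<\ell\le2w$.

\emph{Counting minimal terms.}
Fix a meet~$E$ and a set of $\ell$ blocks with $w<\ell\le2w$.
Let $\Ter$ be the family of inclusion-minimal terms forcing~$E$ that use exactly these blocks.
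We claim that $|\Ter|\le(Q\mu)^\ell$.

Suppose not.
Choose an inclusion-maximal term~$\kappa$ among those contained in at least $(Q\mu)^{-|\kappa|}|\Ter|$ members of~$\Ter$; the empty term is one of these.
A term with at least $\ell$ points cannot qualify.
With exactly $\ell$ points it lies in at most one member while $(Q\mu)^{-\ell}|\Ter|>1$, and with more points it lies in none.
Hence $|\kappa|<\ell$.
Put
\[
\Ter'=\{\pi\setminus\kappa\mid\kappa\subseteq\pi\in\Ter\}.
\]
The members of~$\Ter'$ all use the same $\ell-|\kappa|$ blocks, and $1\le\ell-|\kappa|\le2w\le d/4$.
Let $\lambda$ be a non-empty term contained in some member of~$\Ter'$.
By the maximality of~$\kappa$, the number of members of~$\Ter'$ that contain~$\lambda$ is less than
\[
(Q\mu)^{-|\kappa|-|\lambda|}|\Ter|\ \le\ (Q\mu)^{-|\lambda|}|\Ter'|.
\]
So $\Ter'$ is spread.
A polynomial in $R\cap\Pol(\kappa)$ that lies in~$\Pol(\pi')$ for some $\pi'\in\Ter'$ belongs to~$E$, because $\kappa\cup\pi'$ forces~$E$.
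By Lemma~\ref{lem:spread}, the set $(R\cap\Pol(\kappa))\setminus E$ therefore has at most $\delta|\Pol|$ elements.
Since the deletion process has stopped, this set is empty, and $\kappa$ forces~$E$.
But $\kappa$ is a proper subset of a member of~$\Ter$, which contradicts minimality and proves the claim.

A uniformly random full term contains a given term with $\ell$ points with probability~$q^{-\ell}$, and $Q\mu/q=1/\mu$.
There are at most $S$ meets and at most $b^\ell$ sets of $\ell$ blocks.
As $b\le\sqrt\mu$ and $\mu\ge4$, the fraction of full terms for which (F3) fails is at most
\[
S\sum_{\ell>w}(b/\mu)^\ell\ \le\ S\sum_{\ell>w}\mu^{-\ell/2}\ \le\ S\mu^{-w/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hierarchy}]
Take $m=2$ and $w=20(t+2)$, so that $b$ and~$d$ depend only on~$t$.
For each sufficiently large power of two~$\mu$, put $n=\mu^{10}\ge bh$, and let $\Pi$ be the interpolation program with these parameters.
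Its size is $O(n+bd\mu^{10})=O(n)$.
By~\eqref{eq:count}, a fraction $\mu^{-2b}\le1/n$ of the candidates correspond to worldviews.
Since $\mu^{w/2}=n^{t+2}$, Theorem~\ref{thm:bound} shows that a propagator of size at most~$n^t$ refutes a fraction of at most $(n+1)b/n^2=O(1/n)$ of the candidates.
Item~1 now follows from Proposition~\ref{prop:generator}.

For item~2, take the rule $p_\bot\leftarrow\sel(\sigma_1),\dots,\sel(\sigma_b)$ for each full term $\{\sigma_1,\dots,\sigma_b\}$ that is not interpolable.
By Proposition~\ref{prop:program}, these rules are valid and refute all spurious candidates.
Their total size is at most $\mu^{6b}(1+bh)=O(n^b)$, so $t'=b$ suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inconsistent}]
Take $m=2$, let $w$ be large, and let $\mu$ be the least power of two with $\mu\ge(6d^2)^4$.
There is a Boolean circuit with binary gates, of size polynomial in~$w$, that reads the first $bh$ bits of a candidate and decides whether the selected term is interpolable.
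Let $\Pi$ be the interpolation program with one padding index for each gate of this circuit.
Let $\Gamma$ contain, for each gate, at most four constraints that force its subjective atom to take the value of the gate.
Let it also contain one constraint that forbids the output ``interpolable.''
The size~$N$ of $\Pi\cup\Gamma$ is polynomial in~$w$, so $w\ge N^\eta$ for some constant $\eta>0$.

If a guess violates~$\Gamma$, its reduct has no stable model.
Otherwise its reducts for $\Pi\cup\Gamma$ and for~$\Pi$ have the same stable models.
By Proposition~\ref{prop:program}, $\Pi\cup\Gamma$ has no worldview, and $G_0(\Pi\cup\Gamma)$ has exactly one candidate for each full term that is not interpolable.

Let $\Delta$ be a propagator for~$\Pi$ with $s(\Delta)<2^w$.
It is also a propagator for $\Pi\cup\Gamma$.
By Proposition~\ref{prop:generator}, Theorem~\ref{thm:bound} and~\eqref{eq:count}, the number of candidates of $G_\Delta(\Pi\cup\Gamma)$ is at least
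\[
q^b\bigl(1-\mu^{-2b}-(n+1)\,b\,2^w\mu^{-w/2}\bigr).
\]
For large~$w$ this is at least $q^b/2\ge2^w\ge2^{N^\eta}$.
\end{proof}

\end{document}
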